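\documentclass[11pt]{article}

\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true]{hyperref}

\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\A}{\vec{A}}
\newcommand{\bb}{\vec{b}}
\newcommand{\I}{\vec{I}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dmu}{\,\mathrm{d}\mu(t)}
\newcommand{\opt}{\mathrm{opt}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator*{\argmax}{arg\,max}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Near instance optimality of adaptive rational Krylov methods\\ for Stieltjes functions of positive definite matrices}
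\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\A$ be Hermitian positive definite, with eigenvalues in a known interval whose endpoints have ratio $\kappa$, and suppose that $f(z)$ or $f(z)/z$ is Stieltjes, or that $f=\log$.
We give a rational Krylov method with randomly chosen poles which, after $2m+\widetilde O(\sqrt{m\log 2\kappa}+\log 2\kappa)$ shifted solves in exact arithmetic, approximates $f(\A)\bb$ with high probability at least as well, in the Euclidean norm, as $r(\A)\bb$ for \emph{every} rational function $r$ of degree $m$.
The function $r$ may have complex poles and may be chosen with full knowledge of $\A$ and $\bb$.
For $z^\gamma$ with $0<|\gamma|<1$ and for the logarithm, we prove the same for the deterministic black-box method of G\"uttel and Knizhnerman, with a somewhat larger lower-order term.
Unless $f$ is rational, no algorithm that accesses $\A$ through products and shifted solves can improve the factor $2$.
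\end{abstract}

\section{Introduction}

Let $\A\in\C^{n\times n}$ be Hermitian with eigenvalues $\lambda_1,\dots,\lambda_n$ in an interval $[\lambda_-,\lambda_+]\subset(0,\infty)$, put $\kappa:=\lambda_+/\lambda_-$, and let $\bb\in\C^n$ be nonzero.
The vector $f(\A)\bb$ is needed in Gaussian sampling ($f(z)=z^{\pm1/2}$), in fractional diffusion ($f(z)=z^{\gamma}$), and in the estimation of determinants ($f(z)=\log z$).
When $\kappa$ is large and systems with $\A+\xi\I$ can be solved efficiently, it is usually approximated from a \emph{rational Krylov subspace}
\[
\Q_m(q):=\{p(\A)q(\A)^{-1}\bb : p\in\Pi_m\}.
\]
Here $\Pi_m$ denotes the polynomials of degree at most $m$, and $q\in\Pi_m$ does not vanish at any eigenvalue; see \cite{Gut13} for a survey.
Every vector that can be formed from $\bb$ by linear combinations and a total of $m$ shifted solves and products with $\A$ lies in such a space.
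The standard way to extract an approximation is the rational Lanczos method,
\begin{equation}\label{eq:lanczos}
\vec{f}_m:=\vec{V}_mf(\vec{T}_m)\vec{V}_m^*\bb,\qquad \vec{T}_m:=\vec{V}_m^*\A\vec{V}_m,
\end{equation}
where the columns of $\vec{V}_m$ are an orthonormal basis of $\Q_m(q)$.
The choice $q=1$ gives the usual Lanczos method for matrix functions.

The main difficulty in using these methods is the choice of the poles, that is, of $q$.
Most of the theory starts from the bound
\begin{equation}\label{eq:interval}
\|f(\A)\bb-\vec{f}_m\|\le2\|\bb\|\min_{p\in\Pi_m}\max_{z\in[\lambda_-,\lambda_+]}\Big|f(z)-\frac{p(z)}{q(z)}\Big|
\end{equation}
and selects poles that make the right-hand side small \cite{BR09,Gut13,MR21}.
Such poles are tuned to the worst matrix with spectrum in $[\lambda_-,\lambda_+]$.
They ignore clusters and gaps in the spectrum, as well as the vector $\bb$.
The accuracy of the best possible rational Krylov method on the instance at hand is instead
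\begin{equation}\label{eq:opt}
\opt_m:=\inf_{q}\ \min_{\vec{y}\in\Q_m(q)}\|f(\A)\bb-\vec{y}\|
=\inf_{r=p/q}\|f(\A)\bb-r(\A)\bb\|,
\end{equation}
where $p,q\in\Pi_m$ have complex coefficients.
We ask how many solves an algorithm needs in order to reach the accuracy $\opt_m$, when it has to learn about $\A$ from those same solves.

\subsection{Near-optimality of Krylov methods}

A function is \emph{Stieltjes} if it equals $\int_0^\infty(z+t)^{-1}\dmu$ for a positive measure $\mu$ on $[0,\infty)$.
We work with the larger class $\M$ of real functions of the form
\begin{equation}\label{eq:class}
f(z)=f(1)\pm\int_0^\infty\Big(\frac1{z+t}-\frac1{1+t}\Big)\dmu,
\qquad \mu\ge0,\qquad\int_0^\infty\frac{\mathrm{d}\mu(t)}{(1+t)^2}<\infty.
\end{equation}
It contains every $f$ for which $f(z)$ or $f(z)/z$ is Stieltjes.
For $z^\gamma$ with $0<|\gamma|<1$ the measure $\mathrm{d}\mu(t)$ is a multiple of $t^\gamma\dd t$, and for $\log z$ it is $\mathrm{d}t$.

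For polynomial methods the comparison with the best approximation is now well understood.
Following work of Amsel, Chen, Greenbaum, Musco and Musco \cite{ACGMM24} and of Schweitzer \cite{Sch25}, Chen and Persson found the optimal constant.
In the Euclidean norm their result reads as follows.

\begin{theorem*}[{\cite[Theorem 1]{CP26}}]
If $f(z)$ or $f(z)/z$ is Stieltjes and $q=1$, then
\[
\|f(\A)\bb-\vec{f}_m\|\le\tfrac12\big(\kappa^{1/2}+\kappa^{-1/2}\big)\min_{\vec{y}\in\Q_m(1)}\|f(\A)\bb-\vec{y}\|.
\]
\end{theorem*}

Rational methods are explicitly left aside in \cite{CP26}, and there are two obstacles to including them.
First, the inequality above is false for general $q$: the space $\Q_m(q)$ may contain $f(\A)\bb$ while $\vec{f}_m\ne f(\A)\bb$ (Remark~\ref{rem:fail}).
Second, the best poles solve a nonconvex problem that depends on the unknown spectrum, and trying out a pole costs a solve.

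Several earlier works go beyond \eqref{eq:interval}.
Beckermann and G\"uttel \cite{BG12} prove asymptotic superlinear bounds for sequences of matrices, given limiting distributions of the eigenvalues and the poles.
The RKFIT algorithm \cite{BeG17} addresses the least squares problem \eqref{eq:opt} directly, but it applies $f(\A)$ to vectors and builds a new subspace at every iteration.
Closest to our question is the black-box method of G\"uttel and Knizhnerman \cite{GK13}, which builds on a rule of Druskin, Lieberman and Zaslavsky \cite{DLZ10}.
It places each new pole where the residual of the shifted linear systems is largest, and it is observed to adapt to the spectrum.
We know of no earlier bound, for this or any other method, in terms of $\opt_m$.

\subsection{Our results}

Both methods that we analyze choose shifts $\xi_1,\xi_2,\ldots\ge0$ one at a time and work in the nested spaces
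\[
\Q_j:=\Q_j(q_j),\qquad q_j(z):=(z+\xi_1)\cdots(z+\xi_j).
\]
The first also uses $k$ fixed shifts $a_1,\dots,a_k$. Define
\begin{equation}\label{eq:Z}
k:=\max\{1,\lceil\log_4\kappa\rceil\},\quad a_i:=2\cdot4^{i-1}\lambda_-,\quad
Z(z):=\prod_{i=1}^k\frac{z-a_i}{z+a_i},\quad s_t(z):=\frac{1-Z(t)Z(z)}{z+t}.
\end{equation}
The function $s_t$ is a crude approximation to $1/(z+t)$, so it turns a residual into an estimate of the error.
For $t\ge0$ let
\begin{equation}\label{eq:eta}
\eta_j(t):=\min_{\vec{y}\in\Q_j}\big\|s_t(\A)\big(\bb-(\A+t\I)\vec{y}\big)\big\|,
\end{equation}
and let $\vec{y}_j(t)$ be the minimizer.
The \emph{sampling method} draws $\xi_{j+1}$ from the probability measure proportional to $\eta_j(t)\dmu$, and stops if this measure is zero.
Its $j$-th iterate is
\begin{equation}\label{eq:iterate}
\vec{g}_j:=f(1)\bb\pm\int_0^\infty\Big(\vec{y}_j(t)-\frac{\bb}{1+t}\Big)\dmu.
\end{equation}
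All the vectors in \eqref{eq:eta}, for all $t$, lie in a single rational Krylov subspace.
Computing $\vec{g}_j$ therefore takes $j+k$ positive definite solves in total (Lemma~\ref{lem:Z}).

Our main result is that this method competes with every choice of poles.

\begin{theorem}\label{thm:main}
Let $f\in\M$, let $\A$ be Hermitian with spectrum in $[\lambda_-,\lambda_+]\subset(0,\infty)$, and let $\bb\neq\vec{0}$.
For all integers $m,d\ge1$, the iterate of the sampling method at step $N=2m+d$ satisfies
\[
\Big(\EE\,\|f(\A)\bb-\vec{g}_N\|^d\Big)^{1/d}\le7\sqrt k\,(2N)^{N/d}\,3^{-d/(2k)}\,\opt_m.
\]
In particular, there is an absolute constant $C$ such that if $d\ge C(\sqrt{mk\ell}+k\ell)$, where $\ell:=\log(m+k+1)$, then
\[
\|f(\A)\bb-\vec{g}_N\|\le\opt_m\qquad\text{with probability at least }1-2^{-d}.
\]
\end{theorem}

The method does not depend on $m$ or $d$.
For any fixed $\varepsilon>0$, the number of solves in the second statement is at most $(2+\varepsilon)m+O_\varepsilon(k\log(k+1))$, so the condition number enters only through an additive term.
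Since
\[
\opt_m\le\|\bb\|\inf_{r=p/q}\ \max_{i=1,\dots,n}|f(\lambda_i)-r(\lambda_i)|,
\]
the method also inherits every bound for rational approximation on the discrete spectrum, although it is never told the eigenvalues.

The \emph{black-box method} of \cite{GK13} is deterministic and needs no spectral bounds.
Its iterates are the rational Lanczos approximations \eqref{eq:lanczos} from $\Q_j$.
It stops if $\Q_j$ is invariant under $\A$, and otherwise takes
\begin{equation}\label{eq:greedy}
\xi_{j+1}\in\argmax_{t\ge0}\ \frac{\prod_{i=1}^j|t-\xi_i|}{\prod_{i=1}^{j+1}(t+\theta_i)},
\end{equation}
where $\theta_1,\dots,\theta_{j+1}$ are the eigenvalues of $\vec{T}_j$.
In exact arithmetic $\vec{f}_j$ costs $j$ solves and the one product $\A\bb$.
Our second result gives a guarantee of the same form for this method, for powers and the logarithm.

\begin{theorem}\label{thm:greedy}
Let $f(z)=z^\gamma$ with $0<|\gamma|<1$, or $f(z)=\log z$.
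There are constants $C_f,C_f'$, depending only on $f$, such that for every Hermitian positive definite $\A$ with condition number $\kappa$, every $\bb\neq\vec{0}$, and all integers $m,d\ge1$, the iterate of the black-box method at step $N=2m+d$ satisfies
\[
\|f(\A)\bb-\vec{f}_N\|\le(C_f\kappa N)^{10N/d}\,3^{-d/(2k)}\,\opt_m.
\]
In particular, $\|f(\A)\bb-\vec{f}_N\|\le\opt_m$ if $d\ge C_f'(\sqrt{mk\ell'}+k\ell')$, where $\ell':=\log(\kappa(m+2))$.
\end{theorem}

For fixed $\kappa$, both methods thus match $\opt_m$ with $(2+o(1))m$ solves, uniformly in $n$, $\A$ and $\bb$.
We do not claim that the lower-order terms are sharp.
Our third result shows that the leading term is.
By a \emph{query} we mean a product $\A\vec{c}$ or a solve $(\A+\xi\I)^{-1}\vec{c}$, with any $\vec{c}\in\C^n$ and $\xi\in\C$.
An algorithm may be randomized, may choose its queries adaptively, and may return any vector.\footnote{Formally, each query and the output are Borel functions of a random seed and the earlier answers. If $\A+\xi\I$ is singular, the answer only reports this fact.}

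\begin{theorem}\label{thm:lower}
Fix $f\in\M$ which is not rational, $0<\lambda_-<\lambda_+$, $m\ge1$, and a nonzero $\bb\in\C^{2m+1}$.
Consider any algorithm that makes at most $2m$ queries.
For almost every Hermitian $\A$ of order $2m+1$ with spectrum in $(\lambda_-,\lambda_+)$, we have $\opt_m=0$, while the output of the algorithm differs from $f(\A)\bb$ with probability one.
\end{theorem}

So with $2m$ queries one cannot guarantee any finite multiple of $\opt_m$.
Theorems~\ref{thm:main} and~\ref{thm:greedy} are proved in Section~\ref{sec:upper}, and Theorem~\ref{thm:lower} in Section~\ref{sec:lower}.

\subsection{Comparison of analysis strategies}

The proofs in \cite{Sch25,CP26} rest on a sign property: the errors of the shifted systems $(\A+t\I)\vec{x}=\bb$ enter the error for $f(\A)\bb$ with weights of one sign.
A denominator $q$ multiplies these weights by $q(-t)$, and good rational approximants exploit the resulting cancellation.
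We restore the sign by passing from $q$ to $|q|^2$, which is where the factor $2$ comes from.
Squared denominators are familiar from multipoint Pad\'e approximation \cite{GL78}.
Here we apply the sign property to the space of the unknown \emph{competitor}, using Schweitzer's representation of the optimal error \cite[Lemmas 3.3 and 3.4]{Sch25}.
The conclusion is that one good approximation to $f(\A)\bb$ forces the whole family of shifted solutions to be close, on average, to a small subspace.

It then remains to find such a subspace, which is a problem of greedy or randomized column selection.
The standard estimates for that problem lose too much for our purpose.
For example, for a compact subset of the unit ball of a Hilbert space, $2j$ greedy steps are guaranteed to reach the \emph{square root} of twice the $j$-th Kolmogorov width \cite{DPW13}, and the bounds for $j$ steps of adaptive sampling carry a factorial \cite{DV06,DV07}.
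We use the volume inequalities of \cite{DV06,DV07}; see \cite{LS24} for volume arguments for greedy methods and \cite{CETW25} for a related sampling rule.
We keep the errors of all steps in a single product, so that the factorial is shared among the last $d$ steps.
What is left of it is absorbed by geometric decay of the kind known for matrices with displacement structure \cite{BT17}.

\subsection{Notation}

Throughout, $\|\cdot\|$ is the Euclidean norm, $\log$ is the natural logarithm, and $\widetilde O$ hides a factor $\log(m+k+1)$.
We assume that arithmetic, and integration, maximization and sampling in the scalar variable $t$, are exact, and we count only queries to $\A$.
If a method stops, its subspace and iterate stay fixed from then on.

Write $\vec{x}(t):=(\A+t\I)^{-1}\bb$ for $t\ge0$.
If $\xi_1,\dots,\xi_j$ are distinct, partial fractions give
\begin{equation}\label{eq:span}
\Q_j=\spn\{\bb,\vec{x}(\xi_1),\dots,\vec{x}(\xi_j)\}.
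\end{equation}
For a subspace $\Q$ containing $\bb$ we define
\[
\Phi(\Q):=\int_0^\infty\dist(\vec{x}(t),\Q)\dmu.
\]
This is finite because $\|\vec{x}(t)-\bb/(1+t)\|=O((1+t)^{-2})$.
Along a run of either method we put $\delta_j(t):=\dist(\vec{x}(t),\Q_j)$ and $\Phi_j:=\Phi(\Q_j)$.

\section{The upper bounds}\label{sec:upper}

After a unitary change of basis we may assume that $\A$ is diagonal and $\bb$ is real.
Spaces $\Q_j(q)$ with real $q$ may then be regarded as subspaces of $\R^n$, which changes neither the distances from real vectors nor the iterates.
Our proofs pass through the intermediate quantity
\[
w_j:=\inf\big\{\Phi(\Q_j(q)) : q\in\Pi_j\text{ real and nonzero at every eigenvalue}\big\}.
\]
Clearly $w_{j+1}\le w_j\le\Phi_j$.
There are three steps.
We show that $w_{2m}$ is not much larger than $\opt_m$, that $w_j$ decays geometrically, and that the product $\Phi_0\cdots\Phi_{N-1}$ is not much larger than $w_0\cdots w_{N-1}$.

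The triangle inequality gives $\dist(f(\A)\bb,\Q)\le\Phi(\Q)$.
We begin by reversing it when the denominator has one sign on the negative axis.

\begin{lemma}\label{lem:sign}
Let $q\in\Pi_j$ be real, nonzero at every eigenvalue, and nonnegative on $(-\infty,0]$. Then $\Q:=\Q_j(q)$ satisfies
\[
\Phi(\Q)\le\sqrt{1+\tfrac14\log\kappa}\ \dist(f(\A)\bb,\Q).
\]
\end{lemma}

\begin{proof}
Put $\vec{c}:=q(\A)^{-1}\bb$, so that $\Q=\spn\{\vec{c},\A\vec{c},\dots,\A^j\vec{c}\}$.
If $\Q$ is invariant under $\A$, then $\Phi(\Q)=0$, so assume that it is not.
Let $\vec{P}$ be the orthogonal projection onto $\Q^\perp$.
Then $\vec{P}\A\Q$ is spanned by one unit vector $\vec{v}$, and the compression $\vec{S}$ of $\A$ to $\Q^\perp$ has its spectrum in $[\lambda_-,\lambda_+]$.

Let $\vec{z}(t):=(\A+t\I)^{-1}\vec{c}$.
Applying $\vec{P}$ to $(\A+t\I)\vec{z}(t)=\vec{c}$ gives
$(\vec{S}+t\I)\vec{P}\vec{z}(t)=-\vec{P}\A(\I-\vec{P})\vec{z}(t)$.
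Hence
\[
\vec{P}\vec{z}(t)=\beta(t)(\vec{S}+t\I)^{-1}\vec{v}
\]
for a real continuous function $\beta$ on $[0,\infty)$.
If $\beta(t)=0$, then $\vec{z}(t)=p(\A)\vec{c}$ for some $p\in\Pi_j$.
The nonzero polynomial $1-(z+t)p(z)\in\Pi_{j+1}$ would then annihilate $\vec{c}$, and $\Q$ would be invariant.
So $\beta$ has no zeros, and we choose the sign of $\vec{v}$ to make $\beta>0$.

Since $(q(z)-q(-t))/(z+t)$ is a polynomial in $\Pi_j$, we have $\vec{x}(t)-q(-t)\vec{z}(t)\in\Q$.
Define the positive measure $\mathrm{d}\varrho(t):=q(-t)\beta(t)\dmu$.
Using $\vec{P}\bb=\vec{0}$ and \eqref{eq:class}, we obtain
\[
\Phi(\Q)=\int_0^\infty\|(\vec{S}+t\I)^{-1}\vec{v}\|\dd\varrho(t),\qquad
\vec{P}f(\A)\bb=\pm\varsigma(\vec{S})\vec{v},\qquad
\varsigma(z):=\int_0^\infty\frac{\mathrm{d}\varrho(t)}{z+t}.
\]
The last integral converges for $z>0$ because the first is finite.
We may assume $\varrho\ne0$.
Put $\vec{e}:=\varsigma(\vec{S})\vec{v}$, so that $\|\vec{e}\|=\dist(f(\A)\bb,\Q)$, and
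\[
h_t(z):=\frac1{(z+t)\varsigma(z)},\qquad H_t:=\max_{z\in[\lambda_-,\lambda_+]}h_t(z).
\]
For every $z>0$, the measure $h_t(z)\dd\varrho(t)$ has mass one.
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
\Phi(\Q)=\int\|h_t(\vec{S})\vec{e}\|\dd\varrho(t)
\le\int H_t^{1/2}\big(\vec{e}^\T h_t(\vec{S})\vec{e}\big)^{1/2}\dd\varrho(t)
\le\Big(\int H_t\dd\varrho(t)\Big)^{1/2}\|\vec{e}\|.
\end{equation}
To bound the remaining integral, differentiate in $z$:
\[
zh_t'(z)=h_t(z)\Big(\alpha(z)-\frac z{z+t}\Big),\qquad
\alpha(z):=-\frac{z\varsigma'(z)}{\varsigma(z)}=\int\frac z{z+t}\,h_t(z)\dd\varrho(t)\in[0,1].
\]
For $\alpha,y\in[0,1]$ we have $(\alpha-y)_+\le\alpha(1-y)$.
Thus $\int(zh_t'(z))_+\dd\varrho(t)\le\alpha(z)(1-\alpha(z))\le\frac14$.
Since $H_t\le h_t(\lambda_-)+\int_{\lambda_-}^{\lambda_+}(h_t'(z))_+\dd z$, it follows that $\int H_t\dd\varrho(t)\le1+\frac14\log\kappa$.
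Inserting this into \eqref{eq:cs} proves the lemma.
\end{proof}

Any competitor can be brought into this form by doubling its degree.

\begin{lemma}\label{lem:double}
For every $m\ge1$ we have $w_{2m}\le\sqrt{1+\frac14\log\kappa}\ \opt_m$.
\end{lemma}

\begin{proof}
Let $r=p/q$ be as in \eqref{eq:opt}, and let $\bar p,\bar q$ be the polynomials with conjugated coefficients.
On the real axis $\operatorname{Re}r=(p\bar q+\bar pq)/(2q\bar q)$, so the real part of $r(\A)\bb$ lies in $\Q_{2m}(q\bar q)$.
As $f(\A)\bb$ is real,
\[
\dist\big(f(\A)\bb,\Q_{2m}(q\bar q)\big)\le\|f(\A)\bb-r(\A)\bb\|.
\]
Apply Lemma~\ref{lem:sign} to $q\bar q$, which is nonnegative on $\R$, and take the infimum over $r$.
\end{proof}

The second step uses the function $Z$ from \eqref{eq:Z}, which is the classical ADI function with geometrically spaced shifts.
One identity gives both the decay of $w_j$ and the accuracy of the estimate $\eta_j$.
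Write $\widehat q(z):=\prod_{i=1}^k(z+a_i)$.

\begin{lemma}\label{lem:Z}
Let $\vec{y}\in\Q_j(q)$ and $t\ge0$, and put $\vec{e}:=\vec{x}(t)-\vec{y}$ and $\widehat{\vec{e}}:=s_t(\A)(\bb-(\A+t\I)\vec{y})$.
Then $\widehat{\vec{e}}\in\Q_{j+k}(q\widehat q)$ and $\|\vec{e}-\widehat{\vec{e}}\|\le\frac13\|\vec{e}\|$. Consequently
\begin{equation}\label{eq:decay}
w_{j+k}\le\tfrac13w_j,
\end{equation}
and the sampling method satisfies
\begin{equation}\label{eq:estimate}
\tfrac23\delta_j(t)\le\tfrac23\|\vec{x}(t)-\vec{y}_j(t)\|\le\eta_j(t)\le\tfrac43\delta_j(t).
\end{equation}
\end{lemma}

\begin{proof}
The polynomial $\widehat q(z)-Z(t)\prod_i(z-a_i)$ vanishes at $z=-t$, so $\widehat qs_t\in\Pi_{k-1}$.
Also $\bb-(\A+t\I)\vec{y}\in\Q_{j+1}(q)$.
Together these give $\widehat{\vec{e}}\in\Q_{j+k}(q\widehat q)$.

Each factor of $Z$ has modulus at most $1$ on $[0,\infty)$, and the $i$-th has modulus at most $\frac13$ on $[a_i/2,2a_i]$.
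These intervals cover $[\lambda_-,\lambda_+]$.
Hence $\vec{e}-\widehat{\vec{e}}=Z(t)Z(\A)\vec{e}$ has norm at most $\frac13\|\vec{e}\|$.

Now $\vec{y}+\widehat{\vec{e}}\in\Q_{j+k}(q\widehat q)$ is within $\frac13\|\vec{e}\|$ of $\vec{x}(t)$.
Taking for each $t$ the $\vec{y}$ nearest to $\vec{x}(t)$ gives $\Phi(\Q_{j+k}(q\widehat q))\le\frac13\Phi(\Q_j(q))$, and so \eqref{eq:decay}.
Finally, \eqref{eq:estimate} follows from $\frac23\|\vec{e}\|\le\|\widehat{\vec{e}}\|\le\frac43\|\vec{e}\|$.
\end{proof}

Since $s_t(\A)(\A+t\I)$ is invertible, the minimizer $\vec{y}_j(t)$ is unique and continuous in $t$.
The lemma also accounts for the cost of the sampling method.
A partial fraction spanning set of $\Q_{j+k}(q_j\widehat q)$ takes $k$ solves at the start and one more per step.
The coefficients of $\widehat{\vec{e}}$ in this set come from a scalar computation, so \eqref{eq:eta} is a small least squares problem that needs no further access to $\A$.

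For the third step, let $\vec{u}(t)$ be the component of $\vec{x}(t)$ orthogonal to $\bb$.
Let $\vol(t_1,\dots,t_j)$ be the $j$-dimensional volume of the parallelepiped spanned by $\vec{u}(t_1),\dots,\vec{u}(t_j)$, and put
\[
\Omega_j:=\int\vol(t_1,\dots,t_j)\dd\mu(t_1)\cdots\mathrm{d}\mu(t_j),\qquad\Omega_0:=1.
\]
By \eqref{eq:span} and Gram--Schmidt orthogonalization, any sequence of shifts satisfies
\begin{equation}\label{eq:gs}
\prod_{j=0}^{N-1}\delta_j(\xi_{j+1})=\vol(\xi_1,\dots,\xi_N),
\end{equation}
where both sides vanish if a shift is repeated.
The next inequality is the basic estimate of volume sampling \cite{DV06,DV07}, and we include a short proof.

\begin{lemma}\label{lem:volume}
For every $N\ge1$ we have $\Omega_N\le N!\,w_0w_1\cdots w_{N-1}$.
\end{lemma}

\begin{proof}
Let $\Q=\Q_j(q)$ with $q$ real. We claim that
\begin{equation}\label{eq:faces}
\vol(t_1,\dots,t_{j+1})\le\sum_{i=1}^{j+1}\dist(\vec{x}(t_i),\Q)\,\vol\big((t_l)_{l\ne i}\big).
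\end{equation}
We may assume that the vectors $\vec{u}_i:=\vec{u}(t_i)$ are independent.
Since $\Q\cap\bb^\perp$ has dimension at most $j$, their span contains a unit vector $\vec{h}$ orthogonal to $\Q$.
Let $\vec{u}_1',\dots,\vec{u}_{j+1}'$ be the dual basis of this span. Then
\[
\vec{h}=\sum_i(\vec{h}^\T\vec{u}_i)\vec{u}_i',\qquad
\|\vec{u}_i'\|=\frac{\vol((t_l)_{l\ne i})}{\vol(t_1,\dots,t_{j+1})},\qquad
|\vec{h}^\T\vec{u}_i|=|\vec{h}^\T\vec{x}(t_i)|\le\dist(\vec{x}(t_i),\Q),
\]
and the triangle inequality gives \eqref{eq:faces}.
Integrating yields $\Omega_{j+1}\le(j+1)\Phi(\Q)\Omega_j$.
Take the infimum over $q$ and use induction on $j$.
\end{proof}

We can now state a criterion that applies to any rule for choosing the shifts.

\begin{theorem}\label{thm:general}
Let $f\in\M$ and $N=2m+d$ with $m,d\ge1$. Suppose that the shifts, random or not, satisfy
\begin{equation}\label{eq:product}
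\EE\,[\Phi_0\Phi_1\cdots\Phi_{N-1}]\le G^N\Omega_N
\end{equation}
for some $G>0$. Then
\[
\big(\EE\,\Phi_N^d\big)^{1/d}\le\tfrac72\sqrt k\,(GN)^{N/d}\,3^{-d/(2k)}\,\opt_m.
\]
\end{theorem}

\begin{proof}
The sequence $\Phi_j$ is nonincreasing.
If $w_j=0$ for some $j<2m$, then $\Omega_N=0$ by Lemma~\ref{lem:volume}, so $\Phi_N=0$ almost surely and we are done.
Otherwise, use $\Phi_j\ge w_j$ for $j<2m$ and $\Phi_j\ge\Phi_N$ for $2m\le j<N$.
By \eqref{eq:product} and Lemma~\ref{lem:volume},
\[
w_0\cdots w_{2m-1}\,\EE\,\Phi_N^d\le(GN)^N\,w_0\cdots w_{N-1}.
\]
Cancel the first $2m$ factors.
By \eqref{eq:decay} we have $w_{2m+i}\le3^{-\lfloor i/k\rfloor}w_{2m}$, and
\[
\sum_{i=0}^{d-1}\Big\lfloor\frac ik\Big\rfloor\ge\sum_{i=0}^{d-1}\Big(\frac{i+1}k-1\Big)\ge d\Big(\frac d{2k}-1\Big).
\]
Therefore $(\EE\,\Phi_N^d)^{1/d}\le3\,(GN)^{N/d}\,3^{-d/(2k)}w_{2m}$.
The result follows from Lemma~\ref{lem:double}, because $\log\kappa\le k\log4$ implies $3\sqrt{1+\frac14\log\kappa}\le\frac72\sqrt k$.
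\end{proof}

The following calculation determines when the prefactor drops below one.

\begin{lemma}\label{lem:calc}
For every $a\ge1$ there is a constant $C_a$ with the following property.
If $X\ge2$, $L:=\log(X(m+k+1))$, $d\ge C_a(\sqrt{mkL}+kL)$ and $N=2m+d$, then $(XN)^{aN/d}\,3^{-d/(2k)}\le\frac12$.
\end{lemma}

\begin{proof}
Let $C\ge4$, and first take $d=C(\sqrt{mkL}+kL)$.
As $L\ge1$, we have $N\le4C(m+k)L$ and hence $\log(XN)\le(2+\log4C)L$.
Also $NL/d=L+2mL/d\le3d/(Ck)$.
So, if $C$ is large enough in terms of $a$,
\[
\frac{aN\log(XN)}{d^2}\le\frac{3a(2+\log4C)}{Ck}\le\frac1{4k}.
\]
The left-hand side is decreasing in $d$, so it is at most $1/(4k)$ for all larger $d$ too.
The quantity in the lemma is then at most $\mathrm{e}^{d/(4k)}3^{-d/(2k)}\le\mathrm{e}^{-d/(4k)}\le\frac12$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:estimate}, the method stops at step $j$ exactly when $\Phi_j=0$.
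If it does not stop, the conditional density of $\xi_{j+1}$ with respect to $\mu$ is
\[
\frac{\eta_j(t)}{\int\eta_j\dd\mu}\le\frac{2\delta_j(t)}{\Phi_j}.
\]
Only runs with $\Phi_0,\dots,\Phi_{N-1}>0$ contribute to the expectation in \eqref{eq:product}.
On these runs, by \eqref{eq:gs}, the joint density of $(\xi_1,\dots,\xi_N)$ with respect to $\mu^{\otimes N}$ is at most
\[
\frac{2^N\vol(\xi_1,\dots,\xi_N)}{\Phi_0\cdots\Phi_{N-1}}.
\]
Hence \eqref{eq:product} holds with $G=2$.
By \eqref{eq:class}, \eqref{eq:iterate} and \eqref{eq:estimate},
\begin{equation}\label{eq:certificate}
\|f(\A)\bb-\vec{g}_N\|\le\int\|\vec{x}(t)-\vec{y}_N(t)\|\dmu\le\frac32\int\eta_N\dd\mu\le2\Phi_N,
\end{equation}
and Theorem~\ref{thm:general} gives the first claim.

For the second, apply Lemma~\ref{lem:calc} with $a=1$ and $X=14k$, for which $L=O(\ell)$.
It shows that $\EE\,\|f(\A)\bb-\vec{g}_N\|^d\le(\opt_m/2)^d$, and Markov's inequality completes the proof.
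\end{proof}

\begin{remark}
The quantity $\frac32\int\eta_N\dd\mu$ in \eqref{eq:certificate} is computable, and the proof shows that it obeys the bounds of Theorem~\ref{thm:main}.
So the sampling method also certifies its accuracy, with no additional solves.
\end{remark}

We turn to the black-box method.
For any distinct shifts $\xi_1,\dots,\xi_j\ge0$, define the Galerkin solution and its residual norm by
\[
\vec{x}_j(t):=\vec{V}_j(\vec{T}_j+t\I)^{-1}\vec{V}_j^*\bb,\qquad\rho_j(t):=\|\bb-(\A+t\I)\vec{x}_j(t)\|.
\]
The product formula in the next lemma is the one underlying \cite{DLZ10,GK13}.
It shows that the rule \eqref{eq:greedy} maximizes $\rho_j$ and never repeats a shift.

\begin{lemma}\label{lem:residual}
If $\Q_j$ is invariant under $\A$, then $\rho_j=0$.
Otherwise $\rho_j(t)$ is a positive constant times $\prod_{i=1}^j|t-\xi_i|/\prod_{i=1}^{j+1}(t+\theta_i)$. In both cases
\begin{equation}\label{eq:residual}
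\frac{\rho_j(t)}{\lambda_++t}\le\delta_j(t)\le\|\vec{x}(t)-\vec{x}_j(t)\|\le\frac{\rho_j(t)}{\lambda_-+t},
\qquad\|f(\A)\bb-\vec{f}_j\|\le\kappa\,\Phi_j.
\end{equation}
\end{lemma}

\begin{proof}
The invariant case is immediate.
Otherwise $\Q_j$ is the polynomial Krylov subspace of dimension $j+1$ generated by $\vec{c}:=q_j(\A)^{-1}\bb$.
If $\pi$ is the characteristic polynomial of $\vec{T}_j$, then $\pi(\A)\vec{c}$ is a nonzero multiple of the next Lanczos vector, and so is orthogonal to $\Q_j$.
The polynomial
\[
p(z):=\frac{q_j(z)-\pi(z)q_j(-t)/\pi(-t)}{z+t}\in\Pi_j
\]
satisfies $\bb-(\A+t\I)p(\A)\vec{c}=\frac{q_j(-t)}{\pi(-t)}\pi(\A)\vec{c}=:\vec{r}$.
Since $\vec{r}\perp\Q_j$, we have $p(\A)\vec{c}=\vec{x}_j(t)$, which gives the product formula.

Next, $\vec{x}(t)-\vec{x}_j(t)=(\A+t\I)^{-1}\vec{r}$, and $\|\vec{r}\|\,\delta_j(t)\ge\vec{r}^\T(\A+t\I)^{-1}\vec{r}$ because $\vec{r}\perp\Q_j$.
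These give the first chain in \eqref{eq:residual}.
It implies $\|\vec{x}(t)-\vec{x}_j(t)\|\le\kappa\delta_j(t)$, and the last bound follows from $f(\A)\bb-\vec{f}_j=\pm\int(\vec{x}(t)-\vec{x}_j(t))\dmu$.
\end{proof}

To compare a maximizing rule with the average $\Omega_N$, we need to know that $\rho_j$ has no narrow peaks.

\begin{lemma}\label{lem:peaks}
Let $\lambda_-=1$ and $\mathrm{d}\mu(t)=t^\gamma\dd t$ with $|\gamma|<1$.
Put $M:=7N^3\kappa$ and $c_\gamma:=\int_0^1u^{-\gamma}(1-u)^\gamma\dd u$.
For any $j<N$ distinct nonnegative shifts,
\begin{align}
(1+t)\,\delta_j(t)&\le16M^2\kappa\,\Phi_j&&\text{for every }t\ge0,\label{eq:peak1}\\
\Phi_j&\le c_\gamma M\kappa\,(1+\xi)\,\delta_j(\xi)&&\text{for every maximizer $\xi$ of }\rho_j.\label{eq:peak2}
\end{align}
\end{lemma}

\begin{proof}
We may assume that $\rho^*:=\max_{t\ge0}\rho_j(t)$ is positive.
In the variable $u=1/(1+t)$, Lemma~\ref{lem:residual} gives $\rho_j(t)=|g(u)|$, where
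\[
g=\frac PD,\qquad P\in\Pi_N,\qquad P(0)=0,\qquad D(u)=\prod_{i=1}^{j+1}\big(1+(\theta_i-1)u\big).
\]
On $[0,1]$ we have $0\le D'/D\le N\kappa$.
Any $u\in[0,1]$ lies in a subinterval of length $1/(N\kappa)$, and on this subinterval $|P|\le\mathrm{e}\rho^*D(u)$.
Markov's inequality for the derivative of a polynomial gives $|P'(u)|\le2\mathrm{e}N^3\kappa\rho^*D(u)$.
Hence $|g'|\le(2\mathrm{e}N^3\kappa+N\kappa)\rho^*\le M\rho^*$ on $[0,1]$. Now consider
\[
\Psi:=\int_0^\infty\frac{\rho_j(t)}{1+t}\dmu=\int_0^1|g(u)|\,u^{-1-\gamma}(1-u)^\gamma\dd u.
\]
Since $|g(u)|\le M\rho^*u$, we have $\Psi\le c_\gamma M\rho^*$.
On the other hand, $|g|\ge\rho^*/2$ on a subinterval of length $1/(2M)$, and the weight $u^{-1-\gamma}(1-u)^\gamma$ is at least $1-u$.
So $\Psi\ge\rho^*/(16M^2)$.

By \eqref{eq:residual}, $\rho_j(t)/\kappa\le(1+t)\delta_j(t)\le\rho_j(t)$, and thus $\Psi/\kappa\le\Phi_j\le\Psi$.
Combining these with the two bounds on $\Psi$ gives \eqref{eq:peak1} and \eqref{eq:peak2}.
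\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:greedy}]
Let $\lambda_\pm$ be the extreme eigenvalues of $\A$.
Scaling $\A$ scales the shifts and leaves the spaces $\Q_j$ unchanged.
It multiplies $f(\A)\bb$ and $\vec{f}_j$ by the same constant or, for the logarithm, adds the same multiple of $\bb$ to both.
We may therefore assume $\lambda_-=1$ and, after multiplying $f$ by a constant, $\mathrm{d}\mu(t)=t^\gamma\dd t$, with $\gamma=0$ for the logarithm.

If the method stops before step $N$, it is exact.
Otherwise \eqref{eq:peak2} and \eqref{eq:gs} give
\begin{equation}\label{eq:greedyvol}
\Phi_0\cdots\Phi_{N-1}\le(c_\gamma M\kappa)^N\,\vol(\xi_1,\dots,\xi_N)\prod_{i=1}^N(1+\xi_i).
\end{equation}
We claim that for all $t_1,\dots,t_N\ge0$ and every $i$,
\[
(1+t_i)\vol(t_1,\dots,t_N)\le16M^2\kappa\int\vol(t_1,\dots,t_{i-1},t,t_{i+1},\dots,t_N)\dmu.
\]
This is trivial if two of the $t_l$ with $l\ne i$ coincide.
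If they are distinct, the volume equals $\vol((t_l)_{l\ne i})$ times the distance from $\vec{x}(t_i)$ to the space with these $N-1$ shifts, and the claim is \eqref{eq:peak1}.

Applying the claim to each variable of \eqref{eq:greedyvol} in turn proves \eqref{eq:product} with
\[
G=16c_\gamma M^3\kappa^2=16\cdot7^3c_\gamma N^9\kappa^5.
\]
By \eqref{eq:residual} and Theorem~\ref{thm:general},
\[
\|f(\A)\bb-\vec{f}_N\|\le\tfrac72\kappa\sqrt k\,(GN)^{N/d}\,3^{-d/(2k)}\,\opt_m.
\]
Since $k\le\kappa$ and $N/d\ge1$, this gives the first claim for a suitable $C_f\ge2$.
The second follows from Lemma~\ref{lem:calc} with $a=10$ and $X=C_f\kappa$.
\end{proof}

\begin{remark}
A randomized version of the black-box method handles every $f\in\M$ without spectral bounds.
Let $\theta:=\bb^*\A\bb/\bb^*\bb$ and draw $\xi_{j+1}$ with probability proportional to $\rho_j(t)(\theta+t)^{-1}\dmu$.
By \eqref{eq:residual}, $\delta_j(t)$ lies between $\theta/\lambda_+$ and $\theta/\lambda_-$ times $\rho_j(t)/(\theta+t)$.
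The proof of Theorem~\ref{thm:main} then gives \eqref{eq:product} with $G=\kappa$, and so
\[
\big(\EE\,\|f(\A)\bb-\vec{f}_N\|^d\big)^{1/d}\le\tfrac72\kappa\sqrt k\,(\kappa N)^{N/d}\,3^{-d/(2k)}\,\opt_m.
\]
\end{remark}

\section{The lower bound}\label{sec:lower}

The idea behind Theorem~\ref{thm:lower} is that a rational function of degree $m$ can match $f$ at $2m+1$ eigenvalues, whereas a query reveals the action of $\A$ on only one vector.
Throughout this section $n=2m+1$ and $f\in\M$ is not rational, so that $\mu$ is not concentrated on a finite set.
We call $\bb$ \emph{cyclic} for $\A$ if $\bb,\A\bb,\dots,\A^{n-1}\bb$ span $\C^n$.
This holds for almost every Hermitian $\A$, and it implies that the eigenvalues are distinct.

The first lemma is the classical construction of multipoint Pad\'e approximants; see \cite{GL78}.

\begin{lemma}\label{lem:interp}
If $\A$ has $n=2m+1$ distinct positive eigenvalues, then $f(\A)\bb\in\Q_m(q)$ for some $q\in\Pi_m$ with $m$ distinct negative zeros. In particular, $\opt_m=0$.
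\end{lemma}

\begin{proof}
For $g\in\Pi_{2m-1}$, taking divided differences in \eqref{eq:class} gives
\begin{equation}\label{eq:divdiff}
(gf)[\lambda_1,\dots,\lambda_n]=\pm\int_0^\infty\frac{g(-t)}{\prod_{i=1}^n(\lambda_i+t)}\dmu.
\end{equation}
By counting dimensions, there is a nonzero real $q\in\Pi_m$ such that \eqref{eq:divdiff} vanishes for $g=hq$ and all $h\in\Pi_{m-1}$.
If $q$ changed sign fewer than $m$ times on $(-\infty,0)$, we could choose $h\neq0$ with $hq\ge0$ there, and the integral would not vanish.
So $q$ has $m$ distinct negative zeros.

Let $p\in\Pi_{2m}$ interpolate $qf$ at the eigenvalues.
If $\deg p>m$, take $h(z)=z^{2m-\deg p}\in\Pi_{m-1}$.
Then $(hqf)[\lambda_1,\dots,\lambda_n]=(hp)[\lambda_1,\dots,\lambda_n]$ is the leading coefficient of $p$, which contradicts the choice of $q$.
Hence $p\in\Pi_m$, and $f(\A)=p(\A)q(\A)^{-1}$.
\end{proof}

The second lemma shows that a single unexplored direction leaves $f(\A)\bb$ undetermined.

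\begin{lemma}\label{lem:line}
Let $\A$ and $\A':=\A+\sigma\vec{v}\vec{v}^*$ be Hermitian positive definite, where $\sigma\ne0$ and $\vec{v}\ne\vec{0}$.
If $\bb$ is cyclic for $\A$, then $f(\A)\bb\ne f(\A')\bb$.
\end{lemma}

\begin{proof}
For $s$ between $0$ and $\sigma$,
\[
\frac{\mathrm{d}}{\mathrm{d}s}\,\bb^*f(\A+s\vec{v}\vec{v}^*)\bb
=\mp\int_0^\infty\big|\vec{v}^*(\A+s\vec{v}\vec{v}^*+t\I)^{-1}\bb\big|^2\dmu.
\]
This derivative is continuous and does not change sign.
Since $\bb$ is cyclic, the rational function $t\mapsto\vec{v}^*(\A+t\I)^{-1}\bb$ is not identically zero, so it has finitely many zeros.
The derivative is therefore nonzero at $s=0$, and $\bb^*f(\A')\bb\ne\bb^*f(\A)\bb$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Lemma~\ref{lem:interp}, $\opt_m=0$ for almost every $\A$.
For a deterministic algorithm, let $\Sigma$ be the Borel set of Hermitian matrices with spectrum in $(\lambda_-,\lambda_+)$ for which $\bb$ is cyclic and the output equals $f(\A)\bb$.
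It suffices to show that $\Sigma$ has measure zero.
The randomized case then follows by fixing the seed and applying Fubini's theorem.

For a subspace $\mathcal{X}\subset\C^n$ and a Hermitian matrix $\A_0$, call the real affine space
\[
\mathcal{F}=\{\A=\A^* : \A\vec{y}=\A_0\vec{y}\text{ for all }\vec{y}\in\mathcal{X}\}
\]
a \emph{slice of order} $\dim\mathcal{X}$.
We prove by induction on $i$ that, for any algorithm making $i$ queries and any slice $\mathcal{F}$ of order at most $n-1-i$, the set $\Sigma\cap\mathcal{F}$ is null for Lebesgue measure on $\mathcal{F}$.
The case $i=2m$ and $\mathcal{X}=\{\vec{0}\}$ is what we need, since a shorter run can be padded with unused queries.

\emph{Step 1: No queries.}
The output is a fixed vector.
Choose $\vec{v}\ne\vec{0}$ orthogonal to $\mathcal{X}$.
Then $\mathcal{F}$ is a union of parallel lines with direction $\vec{v}\vec{v}^*$.
By Lemma~\ref{lem:line}, each line meets $\Sigma$ at most once, so $\Sigma\cap\mathcal{F}$ is null.

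\emph{Step 2: One more query.}
Let $i\ge1$ and consider the first query.
If it is a solve with a matrix $\A+\xi\I$ that is singular on all of $\mathcal{F}$, its answer is constant on $\mathcal{F}$ and the induction hypothesis applies directly.
Otherwise the answer is given by a map $F$ which is rational in the real coordinates of $\mathcal{F}$ and is defined outside a closed null set.

Fixing the answer fixes the action of $\A$ on one vector.
For a solve this is because $(\A+\xi\I)^{-1}\vec{c}=\vec{y}$ means $\A\vec{y}=\vec{c}-\xi\vec{y}$.
So each nonempty level set of $F$ is a relatively open subset of a slice of order at most $n-i$.
On a level set the algorithm agrees with one that makes $i-1$ queries.
By the induction hypothesis, $\Sigma$ meets every level set in a null subset of it.

Outside a further closed null set, the derivative of $F$ has constant rank.
Near each remaining point, the constant rank theorem gives smooth coordinates in which the level sets are parallel affine spaces.
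Fubini's theorem in countably many such charts shows that $\Sigma\cap\mathcal{F}$ is null.
\end{proof}

\begin{remark}\label{rem:fail}
On these instances the rational Lanczos method is not near-optimal even if it is handed the best poles.
Let $\bb$ be cyclic and let $q$ be as in Lemma~\ref{lem:interp}, so that $f(\A)\bb\in\Q_m(q)$.
This space has dimension $m+1<n$ and is therefore not invariant.
By Galerkin orthogonality,
\[
\bb^*(f(\A)\bb-\vec{f}_m)=\pm\int_0^\infty(\vec{x}(t)-\vec{x}_m(t))^*(\A+t\I)(\vec{x}(t)-\vec{x}_m(t))\dmu.
\]
By Lemma~\ref{lem:residual} the integrand is positive except at the $m$ shifts, so $\vec{f}_m\ne f(\A)\bb$.
\end{remark}

\section*{AI statement}

This paper, including its proofs, was written by an AI system.

\end{document}
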